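# The Independence Number and the Price of Anarchy in Basic Network Creation Games with Interests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the basic network creation game with interests (Cord-Landwehr et al., SAGT 2012), $n$ selfish peers swap incident links to reduce their maximum (MAX) or average (AVG) distance to the peers they are interested in. Let the interest graph have independence number at most $M$. For the MAX-version on trees, private costs in an equilibrium are known to be $\mathcal O(M)$. We study how far bounds of this kind can be improved.

For the AVG-version, we construct equilibria whose cost is $\Omega(\sqrt{nM})$ times the optimum. They are trees for $M\ge3$ and have one cycle for $M=2$. Thus two cliques of interests already cause a polynomial price of anarchy, whereas a single clique is known to give a subpolynomial one. We prove a matching upper bound on all connected graphs, and a constant bound on trees for $M\le2$.

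For the MAX-version on trees, the price of anarchy is $\Theta(\sqrt M)$ if a peer may swap several links at once, and $\Theta(\min\{M,\sqrt n\})$ if it may swap only one. On general graphs, neither variant has a bound that depends on $M$ alone.

## 1 Introduction

In the basic network creation game of Alon et al. [2], every peer wants to be close to all others and may redirect its links to achieve this. Equilibrium trees then have constant diameter. Cord-Landwehr, Hüllmann, Kling and Setzer [4] let each peer care only about its neighbors in an *interest graph*, and showed that equilibria can become much worse.

They also found a parameter that connects the two settings. Complete interests have independence number one, and in the MAX-version on trees a small independence number keeps all private costs small. Their work leaves open whether this bound has the right order, and whether it has a counterpart for average distances or for networks with cycles. We answer these questions.

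### 1.1 Model & Notions

We use the model of [4]. There is a set $V$ of $n$ nodes, a connected *connection graph* $G$, and an *interest graph* without isolated nodes. Both graphs are simple and undirected. The neighbors of $v$ in the interest graph are its *interests* $I(v)$. Distances $d(\cdot,\cdot)$ are measured in $G$.

The private cost $c(v)$ is the maximum (*MAX-version*) or the average (*AVG-version*) of $d(v,x)$ over $x\in I(v)$. The social cost is $\sum_v c(v)$.

The *swap* $v:[u\to w]$ replaces the edge $\{v,u\}$ by a new edge $\{v,w\}$. In an *improving step*, a node performs one or several swaps simultaneously, keeps $G$ connected, and lowers its private cost. An *equilibrium* admits no improving step. A *single-swap equilibrium* admits no improving step consisting of one swap, so every equilibrium is a single-swap equilibrium.

Throughout, $n$ is sufficiently large, $1\le M\le n$, and **the interest graph has independence number at most $M$**. This holds in particular if $V$ is covered by $M$ cliques of the interest graph. The words *clique* and *independent* always refer to the interest graph. All hidden constants are absolute.

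The *price of anarchy* is the largest ratio, over all such interest graphs, between the social cost of an equilibrium and that of an optimal connection graph with equally many edges. The optimum is at least $n$, and it is at most $2n$ because one can use a spanning star. Hence the price of anarchy equals the worst average private cost up to a factor of two.

### 1.2 Related Work

Network creation games were introduced by Fabrikant et al. [5]. Halevi and Mansour [6] added interests to that model, in which edges are bought at a fixed price.

For swaps and complete interests, Alon et al. [2] showed that equilibrium trees have diameter at most 2 (AVG) or 3 (MAX). For single swaps on general graphs, they proved a diameter upper bound of $2^{\mathcal O(\sqrt{\log n})}$ in the AVG-version and gave a torus of diameter $\Theta(\sqrt n)$ in the MAX-version. Recently, Alimi et al. [1] constructed single-swap AVG-equilibria with complete interests and diameter $\Theta(\sqrt{\log n/\log\log n})$.

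For arbitrary interests, Cord-Landwehr et al. [4] proved that the MAX-version has price of anarchy $\Theta(\sqrt n)$ on trees and $\Theta(n)$ on general graphs. On trees they also bounded private costs by $\mathcal O(M)$ [4, Corollary 3.2]. In the AVG-version they exhibited a private cost of $\Omega(n)$ and asked for good upper bounds on the social cost.

The thesis [3] also treats the price of anarchy for distance sums with unrestricted interests, and we claim no novelty for the linear bound at $M=n$. We know of no earlier bound for the AVG-version in terms of $M$.

### 1.3 Our Contribution

We prove the following bounds on the price of anarchy.

| Version | Trees | General graphs |
|---|---|---|
| AVG, either equilibrium notion | $\Theta(1)$ for $M\le2$; $\Theta(\sqrt{nM})$ for $M\ge3$ | $\Theta(\sqrt{nM})$ for $M\ge2$ |
| MAX, equilibria | $\Theta(\sqrt M)$ | $\Omega(\sqrt{nM})$ for $M\ge145$ |
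| MAX, single-swap equilibria | $\Theta(\min\{M,\sqrt n\})$ | $\Theta(n)$ for $M\ge2$ |

The first row is our main result. Its lower bounds show that the $\mathcal O(M)$ bound has no analogue for average distances. Its upper bound shows that these constructions are optimal among all connection graphs.

The other rows settle the MAX-version on trees. The proof of the $\mathcal O(M)$ bound uses only single swaps, and for single-swap equilibria the bound is tight when $M\le\sqrt n$. For equilibria as defined in [4], the true order is $\sqrt M$. For such equilibria on general graphs, we obtain only a lower bound.

## 2 Average Distance Games with Interests

We first bound the diameter of equilibria, then give the matching constructions, and finally treat trees with $M\le2$.

### 2.1 Private Cost Upper Bound

**Theorem 2.1** *Every single-swap AVG-equilibrium has diameter $\mathcal O(\sqrt{nM})$.*

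*Outline of the proof:* We place $7M$ disjoint balls of radius $R$ along a shortest path. One of them has at most $n/M$ nodes and is *rich*, meaning that few of its nodes have few interests outside it. We show that this ball has $\Omega(R^2)$ nodes. Otherwise most of the path inside it is far from all short cycles (Lemmas 2.5–2.7). Its nodes can then be stable only because of large pendant trees or repeated branching, and the ball has room for neither.

**Definition 2.2 (Rich set)** *A set $A\subseteq W\subseteq V$ is* rich in $W$ *if, for every integer $k\ge1$, fewer than $k$ nodes of $A$ have fewer than $k$ interests in $W\setminus A$.*

**Lemma 2.3** *In any family of disjoint subsets of $W$, fewer than $3M$ are not rich in $W$.*

**Proof.** Let $A_1,\dots,A_t$ be the sets that are not rich, with $t\geq1$. Each $A_i$ contains a set $E_i$ of $k_i\ge1$ nodes that have fewer than $k_i$ interests in $W\setminus A_i$ each. Order the sets so that $k_1\le\dots\le k_t$, and choose $x_i\in E_i$ uniformly and independently. Given $x_i$, the expected number of $j>i$ with $x_j\in I(x_i)$ is
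$$\sum_{j>i}\frac{|I(x_i)\cap E_j|}{k_j}<1.$$
So some choice spans fewer than $t$ interest edges. By Turán's theorem, a graph on $t$ nodes with average degree $\bar d$ has an independent set of size at least $t/(\bar d+1)$. Hence $M>t/3$. □

For the rest of this subsection, fix a single-swap AVG-equilibrium $G$ and a shortest path $P=(p_0,\dots,p_D)$. Put $R:=\lfloor D/(14M)\rfloor-1$. We may assume that $R$ exceeds a large absolute constant, since otherwise $D=\mathcal O(M)=\mathcal O(\sqrt{nM})$. Define
$$K:=3\lceil2\log_2R\rceil+1,\qquad s:=\lceil R^{0.6}\rceil,\qquad S:=\lceil R^{0.9}\rceil,\qquad \varepsilon:=10^{-4}.$$
Let $U$ be the set of nodes within distance $2K$ of $P$.

The balls of radius $R$ around $p_{(2j-1)(R+1)}$, $j=1,\dots,7M$, are disjoint and avoid $p_0$ and $p_D$. Apply Lemma 2.3 to these balls with $W=V$, and to their intersections with $U$ with $W=U$. More than $M$ balls are rich in both senses. So there is one such ball $A$, with center $q$, for which

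- $|A|\le n/M$,
- $A$ is rich in $V$, and
- $A\cap U$ is rich in $U$.

Write $\varphi(v):=|I(v)\setminus A|$ and $\psi(v):=|(I(v)\cap U)\setminus A|$. In Lemmas 2.4–2.7 we assume, for contradiction, that
$$|A|<\varepsilon R^2.\tag{1}$$

The *core* $H$ is obtained from $G$ by repeatedly deleting nodes of degree one that lie in $A$. It is connected and contains $P$, all cycles, and all nodes outside $A$. Every core node in $A$ has at least two core neighbors.

For $u\in H$, let $T(u)$ consist of $u$ and the deleted trees attached to $u$. These sets partition $V$, and $T(u)\subseteq A$ if $u\in A$. A shortest path from a core node to a node of $T(u)$ stays in the core until it reaches $u$. Let $B(v,r)$ be the set of core nodes within distance $r$ of $v$. For a set $B$ of core nodes, put $\mu(B):=\sum_{u\in B}|T(u)|$.

We call a core node

- *inner* if it is within distance $R/2$ of $q$,
- *flexible* if it lies on a cycle of length at most $4K$, and
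- *bare* if it and its core neighbors all have degree two in $H$.

Finally, the distance that $v$ would save by an additional edge to $w$ is
$$\operatorname{gain}(v,w):=\sum_{x\in I(v)}\max\{0,\ d(v,x)-1-d(w,x)\}.$$
Part (a) below uses a cycle edge to imitate such an insertion, an idea of Alon et al. [2].

**Lemma 2.4**

(a) *If $v$ is flexible, then $\operatorname{gain}(v,w)\le4K|I(v)|$ for every $w$.*

(b) *If $v$ is bare with core neighbors $u,u'$ and $d(q,v)<R$, then $\varphi(v)\le|T(u)|+|T(u')|$.*

(c) *Let $z$ be inner, with no flexible node within distance $K$. For every core neighbor $u$ of $z$, some core path of length at most $K$ starts with $z,u$ and ends at a bare node.*

**Proof.** (a) We may assume that the gain is positive, so $d(v,w)\ge2$. Let $v$ swap an edge of its short cycle to $w$. The rest of the cycle can replace this edge, so $G$ stays connected and no distance from $v$ grows by more than $4K$. If $x$ contributes to the gain, a shortest path from $w$ to $x$ avoids $v$, so this contribution is realized. The claim follows because the swap is not improving.

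(b) Let $w\ne v$ be the other core neighbor of $u$. We have $w\neq u'$, since $H$ is not a triangle. The swap $v:[u\to w]$ increases only the distances to $T(u)$, each by at most one. It decreases the distance to every node outside $A$ that has a shortest path from $v$ starting with $v,u$. So at most $|T(u)|$ interests are of this kind. The same holds for $u'$, and every path from $v$ out of $A$ starts with $v,u$ or $v,u'$.

(c) Consider the non-backtracking core walks of length at most $K$ that start with $z,u$. They stay in $A$, so each can be extended to length $K$. Since they meet no flexible node, they are paths, and different walks have different ends.

Suppose that none ends at a bare node. Then each walk of length at most $K-3$ has at least two extensions by three steps. Indeed, a unique extension would give three consecutive nodes of degree two, the middle one being bare. So the walks of length $K$ have at least $2^{(K-1)/3}\ge R^2$ ends, contradicting (1). □

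**Lemma 2.5 (Small cover)** *There is a set $C$ of fewer than $2R$ nodes such that every inner node is within distance $2s$ of $C$.*

**Proof.** Let $C$ be a maximal set of inner nodes with pairwise distances greater than $2s$, and suppose that $|C|\ge2R$. The balls $B(z,s)$, $z\in C$, are disjoint subsets of $A$. By richness, fewer than $R$ of them contain a node with $\varphi<R$. By (1), fewer than $R$ of them have $\mu>\varepsilon R$. So one ball $B=B(z,s)$ has $\mu(B)\le\varepsilon R$ and $\varphi\ge R$ at all its nodes.

By Lemma 2.4(b), no node within distance $K$ of $z$ is bare. By (c), some node $v$ within distance $K$ of $z$ is therefore flexible. As $|I(v)|\ge R$, at least half of its interests lie in sets $T(u)$ with $u\notin B$. Fix a shortest path from $v$ to each of them.

For every integer $\rho\in[s/2,s-K]$, each of these paths contains a node of $B$ at distance $\rho$ from $v$. There are at least $s/3$ such integers. For one of them, $B$ has at most $3\varepsilon R/s$ nodes at distance $\rho$ from $v$. One such node $w$ lies on at least $s|I(v)|/(6\varepsilon R)$ of the paths. Each of these paths contributes $\rho-1\ge s/3$ to the gain, so
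$$\operatorname{gain}(v,w)\ge\frac{s^2}{18\varepsilon R}|I(v)|\ge R^{0.2}|I(v)|.$$
This contradicts Lemma 2.4(a). □

**Lemma 2.6 (Local interests)** *If $v$ is flexible and $d(q,v)\le R/4$, then $|I(v)|\le2\mu(B(v,S))$.*

**Proof.** Otherwise, more than half of the interests of $v$ lie in sets $T(u)$ with $d(v,u)>S$. Fix a shortest path to each of them. On each path, mark the nodes at distances $S,S-5s,S-10s,\dots$ from $v$, as long as these distances are at least $S/2$.

Each path gets at least $S/(10s)$ marks, and all marks are inner nodes. Every mark is within distance $2s$ of $C$, and no node is within distance $2s$ of two marks of one path. Hence some $w\in C$ is within distance $2s$ of a mark on at least $S|I(v)|/(40sR)$ paths. Each of these paths contributes at least $S/2-2s-1\ge S/4$ to the gain. Thus
$$\operatorname{gain}(v,w)\ge\frac{S^2}{160sR}|I(v)|=\Omega(R^{0.2})\,|I(v)|,$$
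contradicting Lemma 2.4(a). □

Let $P'$ be the part of $P$ within distance $R/5$ of $q$. A node of $P'$ is *clean* if no flexible node lies within distance $2K$ of it.

**Lemma 2.7** *All but $\mathcal O(R/\log R)$ nodes of $P'$ are clean.*

**Proof.** Let $F$ be the set of flexible nodes within distance $2K$ of $P'$, and let $v\in F$. Then $v\in A\cap U$ and $d(q,v)\le R/4$.

Write $q=p_i$. Every $x\in U\setminus A$ is within distance $2K$ of some $p_j$ with $|j-i|>R-2K$. By symmetry, assume that $j>i$ for at least $\psi(v)/2$ such interests $x$ of $v$. For these interests and $w:=p_{i+R-2K}$,
$$d(w,x)\le j-i-R+4K\qquad\text{and}\qquad d(v,x)\ge j-i-R/4-2K.$$
So each contributes at least $R/2$ to $\operatorname{gain}(v,w)$. Lemmas 2.4(a) and 2.6 give
$$\psi(v)R/4\le8K\,\mu(B(v,S)).$$

Let $k:=\lceil R/K^2\rceil$. By richness, fewer than $k$ nodes of $F$ have $\psi<k$. The others satisfy $\mu(B(v,S))\ge R^2/(32K^3)$. By (1), a maximal subset of the latter with pairwise distances greater than $2S$ has at most $32K^3$ elements.

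Since $P$ is a shortest path, at most $2r+1$ of its nodes lie within distance $r$ of any given node. The number of nodes of $P'$ that are not clean is therefore at most
$$k(4K+1)+32K^3(4S+4K+1)=\mathcal O(R/\log R).\qquad\square$$

**Proof of Theorem 2.1.** Assume (1). We first count the bare inner nodes. By richness, at most $R/100$ of them have $\varphi<R/100$. By Lemma 2.4(b), each of the others has a core neighbor $u$ of core degree two with $|T(u)|\ge R/200$. There are at most $200\varepsilon R$ such nodes $u$. In total, at most $R/100+400\varepsilon R=R/20$ inner nodes are bare.

Call $p\in P'$ *branching* if its core degree is at least three. Such a node has a core neighbor outside $P$. If $p$ is also clean, Lemma 2.4(c) gives a path $Q_p$ of length at most $K$ that starts at $p$, leaves $P$ in its first step, and ends at a bare inner node.

These paths have different ends. Suppose that $Q_p$ and $Q_{p'}$ both end at $y$, with $p\ne p'$. Together with the segment of $P$ between $p$ and $p'$, they form a connected graph with at most $4K$ edges, all within distance $2K$ of $p$. As $p$ is clean, this graph is a tree. Walking from $p'$ along $P$ to $p$ and then along $Q_p$ does not backtrack, so this is the unique path from $p'$ to $y$ in the tree. But $Q_{p'}$ starts with a different edge, a contradiction.

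By Lemma 2.7, there are thus at most $R/20+o(R)$ branching nodes. Every node of $P'$ other than its two ends is bare, branching, or adjacent on $P'$ to a branching node. Therefore
$$2R/5-3\le|P'|-2\le R/20+3\bigl(R/20+o(R)\bigr),$$
which is false for large $R$.

So (1) fails, and $\varepsilon R^2\le|A|\le n/M$. It follows that $D<14M(R+2)=\mathcal O(\sqrt{nM})$. □

### 2.2 The Private Cost Upper Bound is Tight

On trees we use the standard median condition. A *branch* of $v$ is a component of $G-v$.

**Lemma 2.8 (Median condition)** *A tree is an AVG-equilibrium, in either sense, if and only if the following holds for every node $v$ and every neighbor $u$. If $J$ is the branch of $v$ containing $u$, then no component of $J-u$ contains more than half of $I(v)\cap J$.*

**Proof.** A step of $v$ must leave exactly one edge to each branch, and the branches contribute separately to its distance sum. Moving the endpoint $u$ one step into a component of $J-u$ brings the interests in that component one step closer, and the other interests in $J$ one step farther. So the condition says that $u$ is a locally optimal endpoint. A sum of distances is convex along every path of a tree, so local optima are global. □

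In the next construction, the leaves along a path keep the path nodes from skipping their neighbors. Each of these leaves is in turn held in place by equally many interests on either side.

**Theorem 2.9** *For $3\le M\le n$, there is an AVG-equilibrium tree with social cost $\Omega(n\sqrt{nM})$.*

**Proof.** Let
$$m:=\min\{M-2,\lfloor n/45\rfloor\},\qquad b:=\lfloor\sqrt{n/(5m)}\rfloor\ge3,\qquad D:=mb-2.$$
Take a path $p_0,\dots,p_{D+1}$. For $1\le i\le D$, attach a set $X_i$ of $b$ leaves to $p_i$, and let $X:=\bigcup_iX_i$. Attach a set $Y$ of $(D+1)b$ leaves to $p_0$. The remaining nodes form a set $Y'$ of leaves at $p_{D+1}$. Since $mb+(4D+1)b\le5mb^2\le n$, we have $|Y'|\ge2Db$.

The interests are as follows.

1. The path is cut into $m$ blocks of $b$ consecutive nodes, and each block is a clique.
2. The sets $X\cup Y$ and $Y'$ are cliques.
3. Each node of $X_i$ is also interested in $p_{i-1}$, in $p_{i+1}$, and in $2ib$ arbitrary nodes of $Y'$.

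Thus $m+2\le M$ cliques cover $V$. We check Lemma 2.8 for each pair $(v,u)$. There is nothing to check if $u$ is a leaf.

*Both nodes are on the path.* If $u\in\{p_0,p_{D+1}\}$, then $v$ has no interest in this branch except possibly $u$. Otherwise its interests in the branch are the $b$ leaves at $u$, each in its own component, and at most $b-1$ path nodes.

*The node $v$ lies in $X_i$.* It has $(D+1)b+(i-1)b+1$ interests in the component of $p_{i-1}$ and $(D-i)b+2ib+1$ in that of $p_{i+1}$. Both numbers equal $(D+i)b+1$, and all other components are single leaves.

*The node $v$ lies in $Y$ or $Y'$.* It is interested in at least $Db$ sibling leaves and in at most $|X|=Db$ other nodes.

So the tree is an equilibrium. A node of $X_i$ has at most $4Db+b+1\le4|Y|$ interests, and all of $Y$ is at distance $i+2$ from it. For $i\ge D/2$, its cost is therefore at least $D/8$. The social cost is at least $D^2b/16=\Omega(m^2b^3)=\Omega(n\sqrt{nM})$. □

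On a cycle, symmetry can take over the role of $Y$ and $Y'$. This saves one clique.

**Theorem 2.10** *There is an AVG-equilibrium with exactly one cycle and social cost $\Omega(n\sqrt n)$ whose nodes are covered by two cliques.*

**Proof.** Let $D:=\lfloor\sqrt n/2\rfloor\ge4$ and $b:=\lfloor n/D\rfloor-1\ge4D-1$. Take a cycle $(p_i)_{i\in\mathbb Z_D}$ and attach a set $X_i$ of $b$ leaves to each $p_i$. Fewer than $D$ nodes remain, and they form a set $Y$ of leaves at $p_0$.

One clique is $X:=\bigcup_iX_i$. The other consists of the cycle nodes and $Y$. In addition, each node of $X_i$ is interested in $p_{i-1},p_i,p_{i+1}$.

*Leaves cannot improve.* A leaf has at least two interests, so attaching to another leaf is no better than attaching to that leaf's neighbor. The sum $\sum_kd(p_j,p_k)$ does not depend on $j$, so a node of $Y$ gains nothing by moving along the cycle.

Suppose that $x\in X_i$ moves to $p_j$, and let $t:=d(p_i,p_j)$. Its distance sum to $X\setminus\{x\}$ becomes $b\sum_k(d(p_j,p_k)+2)-(t+2)$, a decrease of exactly $t$. Its distance to $p_i$ increases by $t$. Its distance sum to $p_{i-1}$ and $p_{i+1}$ does not decrease, because $p_i$ lies on a shortest path between them.

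*Cycle nodes cannot improve.* The node $v=p_i$ must keep its own leaves. It chooses two neighbors $w_1,w_2$ in the remaining component $J$ of $G-v$. Let $a_\pm$ be the distance in $J$ from $\{w_1,w_2\}$ to $p_{i\pm1}$, and put $a:=a_++a_-$.

No distance from $v$ decreases by more than $a$. If $a_+$ and $a_-$ are attained by different nodes, this holds because both $w_1$ and $w_2$ were within distance $a+1$ of $v$. If one node attains both, then $a\ge D-2\ge D/2$, while all old distances from $v$ are at most $D/2+1$.

Each leaf of $X_{i\pm1}$ other than $w_1,w_2$ becomes farther by $a_\pm$. Apart from these leaves, $v$ has at most $2D$ interests in $J$. Its distance sum thus changes by at least $(b-2)a-2Da\ge0$.

Finally, $|X|\ge n-2D$, and every node of $X$ has cost $\Omega(D)$. □

### 2.3 The Price of Anarchy

The cycle in Theorem 2.10 cannot be avoided. For a path $p_0,\dots,p_D$ in a tree, let $Z_i$ denote the component of $p_i$ after the path edges are deleted.

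**Lemma 2.11** *If $M\le2$, every AVG-equilibrium tree has diameter at most $61$.*

**Proof.** Consider a path $p_0,\dots,p_D$ and put $z_i:=|Z_i|$. Choose a node $v$ with the fewest interests, and let $N:=I(v)\cup\{v\}$ and $\delta:=|N|$. As $M\le2$, the set $Q:=V\setminus N$ is a clique.

For $0<i<D$, put $w_i:=z_{i-1}+z_i+z_{i+1}$. Lemma 2.8 gives $|I(p_i)|+1\le2w_i$, so $w_i\ge\delta/2$. If $p_i\in Q$, then also $w_i\ge(n-\delta)/2$, and hence $w_i\ge n/4$. Since $\sum_iw_i\le3n$, at most $14$ path nodes lie in $Q$, counting the two ends.

Call $i$ *occupied* if $Z_i\setminus\{p_i\}$ contains a node $x\in Q$. Apply Lemma 2.8 to $x$ and its neighbor towards the path. It shows that the numbers of interests of $x$ in $\bigcup_{k<i}Z_k$ and in $\bigcup_{k>i}Z_k$ differ by at most $z_i$. Since $x$ is interested in all of $Q\setminus\{x\}$,
$$\Bigl|\sum_{k>i}z_k-\sum_{k<i}z_k\Bigr|\le z_i+\delta.$$
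For occupied indices $i<j$, the two expressions inside the absolute value differ by $z_i+z_j+2\sum_{i<k<j}z_k$. Hence $\sum_{i<k<j}z_k\le\delta$.

Form $\lfloor(D+1)/3\rfloor$ disjoint triples of consecutive indices. Discard the at most $16$ triples containing the first occupied index, the last occupied index, or an index $k$ with $p_k\in Q$. Every remaining index $k$ lies strictly between the first and last occupied indices or satisfies $Z_k\subseteq N$. So the remaining $z_k$ sum to at most $2\delta$. Each triple contributes at least $\delta/2$, so at most four triples remain. Thus $\lfloor(D+1)/3\rfloor\le20$. □

**Theorem 2.12** *For both equilibrium notions, the AVG-version has price of anarchy $\Theta(\sqrt{nM})$ on general graphs for $2\le M\le n$ and on trees for $3\le M\le n$. On trees with $M\le2$, it is $\Theta(1)$.*

**Proof.** Private costs are at most the diameter, so Theorem 2.1 and Lemma 2.11 give the upper bounds. Theorems 2.9 and 2.10 give the lower bounds. □

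## 3 Maximum Distance Games with Interests

In the MAX-version, the two equilibrium notions give different answers.

**Theorem 3.1** *On trees, for $1\le M\le n$, the worst private cost and the price of anarchy are $\Theta(\sqrt M)$ for MAX-equilibria and $\Theta(\min\{M,\sqrt n\})$ for single-swap MAX-equilibria.*

### 3.1 Private Cost Upper Bounds

We separate two cases of the T-configuration of [4]. Let $v$ have cost $c$ in a tree. Two interests $x,y$ of $v$, possibly equal, form a *T-pair* if they lie in one branch of $v$ and $d(x,y)\ge2c-3$. They form an *opposite pair* if they lie in different branches and are both at distance $c$ from $v$.

**Lemma 3.2** *A node of a tree has no improving step if and only if it has a T-pair. It has no improving single swap if and only if it has a T-pair or an opposite pair.*

**Proof.** In a tree, the smallest ball that is centered at a node and contains a given set of diameter $\Delta$ has radius $\lceil\Delta/2\rceil$. So $v$ can bring all its interests in one branch within distance $c-1$ exactly if that branch contains no T-pair. A step can do this in all branches, and a single swap in only one. □

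Let $x,y$ be a T-pair with $c\ge3$, and let $u$ be the neighbor of $v$ in their branch. Since $d(u,x),d(u,y)\le c-1$ and $d(x,y)\ge2c-3$, we obtain:

> $(*)$ The nodes $v,x,y$ lie in three different components of $G-u$, and $d(u,x),d(u,y)\ge c-2$.

The next lemma is the MAX-arrangement argument of [4], in the form that we need.

**Lemma 3.3** *If a single-swap MAX-equilibrium tree has a node of cost $r\ge4$, then it contains a path of length at least $(r-2)(r-3)/2$, and $r\le2M+7$.*

**Proof.** Root the tree. Every node $v$ of cost $c\ge4$ has an interest that is at least $c-3$ levels deeper and at distance at least $c-1$. For an opposite pair, take a member below $v$. For a T-pair, use $(*)$ and take a member below $u$. Interests are mutual, so this node has cost at least $c-1$.

Iterating gives nodes $v_0,\dots,v_{r-3}$ with $c(v_t)\ge r-t$. The depth grows in total by at least $\sum_{t=0}^{r-4}(r-t-3)=(r-2)(r-3)/2$.

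For $t\le r-8$ and $t'\ge t+2$, the depths of $v_t$ and $v_{t'}$ differ by at least $2c(v_t)-7>c(v_t)$. So the nodes $v_t$ with even $t\le r-8$ are independent, and $M\ge(r-7)/2$. □

**Lemma 3.4** *Every MAX-equilibrium tree has diameter at most $6M+1$.*

**Proof.** Take a path $p_0,\dots,p_D$ with the sets $Z_i$ as before. We claim that for $0<i<D$, the set $Z_{i-1}\cup Z_i\cup Z_{i+1}$ contains a node of cost at most $3$.

Suppose first that one of these sets $Z_j$ contains a node at distance at least two from $p_j$. Let $v$ be a farthest such node. It is a leaf, and for its neighbor $u$, all but one of the components of $G-u$ are single nodes.

Otherwise let $v:=p_i$. For every neighbor $u$ of $v$, all but at most one of the components of $G-u$ that avoid $v$ are single nodes.

In both cases $v$ has a T-pair by Lemma 3.2, and $(*)$ rules out $c(v)\ge4$. This proves the claim.

If $D\ge6M+2$, apply the claim for $i=1,7,\dots,6M+1$. We obtain $M+1$ nodes of cost at most $3$ with pairwise distances at least $4$. They are independent, a contradiction. □

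### 3.2 The Private Cost Upper Bounds are Tight

We use gradually increasing costs and many copies of one expensive leaf, as in [4, Theorem 2.10 and Lemma 2.13]. The additional task is to cover the nodes by few cliques.

**Lemma 3.5** *Let $k\ge1$ and $n\ge12k^2$. There is a tree in which at least $n/2$ nodes have cost $k+2$ and which is*

(a) *a MAX-equilibrium for an interest graph covered by $3k^2$ cliques, and*

(b) *a single-swap MAX-equilibrium for an interest graph covered by $4k$ cliques.*

**Proof.** Take a path $p_1,\dots,p_{k(k+1)}$ made of $2k$ consecutive *zones* with *levels* $1,2,\dots,k,k,\dots,2,1$. A zone of level $g$ has $g$ nodes. Let $g(i)$ be the level of $p_i$. Attach two leaves to every path node. At least $n/2$ nodes remain, and we attach them as leaves to one node of level $k$. Leaves inherit the zone and level of their neighbor.

From a path node of level $g$, one can take $g$ steps in the direction of the middle while staying on levels at least $g$. One can also take $g-1$ steps in the other direction while staying on levels at least $g-1$.

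Two leaves at $p_i$ and $p_j$ are interested in each other exactly if $|i-j|\le\min\{g(i),g(j)\}$. So the leaves of each zone form a clique. A leaf of level $g$ has all these interests within distance $g+2$. Among them are a leaf $x$ attached $g$ steps away in one direction and a leaf $y$ attached $g-1$ steps away in the other. For $g=1$, the leaf $y$ is a sibling. We have
$$d(x,y)=2g+1=2(g+2)-3.$$
Hence the leaf has cost $g+2$ and a T-pair, provided that its further interests are within distance $g+2$.

(a) Let each path node be interested only in its path neighbors. Then all path nodes have cost one. The nodes are covered by $2k+k(k+1)/2\le3k^2$ cliques.

(b) Instead, let the path nodes of each zone form a clique. Let $p_i$, of level $g$, also be interested in the leaves at $p_{i-g+1}$ and $p_{i+g-1}$. Then $p_i$ has cost $g$ and an opposite pair. These leaves have level at least $g-1$, so an interest at distance $g$ does not change their costs. The nodes are covered by $4k$ cliques. □

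**Proof of Theorem 3.1.** Lemma 3.3 bounds private costs in single-swap equilibria by $\mathcal O(\min\{M,\sqrt n\})$. In an equilibrium, Lemmas 3.3 and 3.4 give $(r-2)(r-3)\le12M+2$ for every private cost $r\ge4$.

For the lower bounds, apply Lemma 3.5(a) with $k=\lfloor\min\{\sqrt{M/3},\sqrt{n/12}\}\rfloor$ and Lemma 3.5(b) with $k=\lfloor\min\{M/4,\sqrt{n/12}\}\rfloor$. For $M\le3$, a star with complete interests suffices. □

### 3.3 The Price of Anarchy on General Graphs

The second construction below combines the use of a torus, as in [2], with the satellite nodes of [4, Theorem 2.15]. To withstand simultaneous swaps, each torus node gets three torus edges but four distant interests.

**Theorem 3.6** *On general graphs, the price of anarchy is $\Theta(n)$ for single-swap MAX-equilibria if $M\ge2$. It is $\Omega(\sqrt{nM})$ for MAX-equilibria if $145\le M\le n$.*

**Proof.** *Single swaps.* Take the cycle on $0,\dots,n-1$, and let every node be interested in all nodes within distance $r:=\lfloor n/3\rfloor$. There is no independent set of size three, and all costs equal $r$.

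By symmetry, consider the swap $0:[1\to w]$. The retained edge brings neither $1$ nor $n-r$ within distance $r-1$. So for an improvement, both must be within distance $r-2$ of $w$ on the path $G-0$. But they are at distance $n-r-1\ge2r-1$ on this path. This proves the lower bound, and the upper bound is trivial.

*Simultaneous swaps.* Let
$$m:=\min\{\lfloor(M-1)/144\rfloor,\lfloor n/576\rfloor\},\qquad b:=\lfloor\sqrt{n/(576m)}\rfloor,\qquad r:=3b.$$
The torus has node set $\mathbb Z_{12mb}\times\mathbb Z_{12b}\times\{0,1\}$. Its edges join $(x,y,0)$ to $(x+1,y,0)$, $(x,y,1)$ to $(x,y+1,1)$, and $(x,y,0)$ to $(x,y,1)$. It has at most $n/2$ nodes. Attach the other nodes as leaves to $(0,0,0)$, $(4mb,0,0)$ and $(8mb,0,0)$, with at least two at each.

The leaves form a clique. Two torus nodes are interested in each other if their distance is at most $r$. The torus splits into $144m$ boxes of size $b\times b\times2$. Each has diameter at most $2b+1\le r$ and is thus a clique. So at most $M$ cliques cover $V$.

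Every first coordinate has cyclic distance at least $4mb$ from one of the three attachment points. Hence no leaf can reduce its cost of $4mb+2$.

A torus node $v=(x,y,0)$ has cost $r$. Its four interests $(x\pm r,y,0)$ and $(x,y\pm(r-1),1)$ have pairwise distances at least $2r-2$. The node must keep any leaves attached to it, so after a step it has three neighbors in the torus. For an improvement, one of them would have to be within distance $r-2$ of two of these interests in $G-v$, which is impossible. The same argument applies to $(x,y,1)$ with the coordinates exchanged.

So the graph is an equilibrium, and its social cost is at least $2nmb=\Omega(n\sqrt{nM})$. □

## 4 Outlook and Future Work

On trees, the dependence of the price of anarchy on the independence number is now known up to constant factors, for both cost functions and both equilibrium notions. On general graphs with $M\ge2$, only the MAX-version with simultaneous swaps remains open. We do not know whether $\Omega(\sqrt{nM})$ is tight there, and we have not optimized the constant $145$. The proof of Theorem 2.1 does not carry over, because it adds up savings over many interests.

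Our results do not improve the known bounds for complete interests on general graphs. They do show that these bounds are fragile. The subpolynomial bound for the AVG-version fails at $M=2$, and so would any sublinear bound for the single-swap MAX-version.
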